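# Stable failure of the turnpike property for variational problems of order three and higher

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Marcus and Zaslavski showed that a scalar autonomous variational problem of second order on the half line acquires a unique periodic minimizer, and the turnpike property, after the addition of an arbitrarily small potential $\phi(w)$. We show by examples that this is true in no higher order. In order three there is an integrand $G(w',w'',w''')+\phi(w)$ with a continuum of periodic minimizers for an open set of potentials. In every order $n\ge6$ there is a smooth coercive integrand $f(w,\dots,w^{(n)})$, uniformly convex in $w^{(n)}$, such that $f+\phi$ has no periodic minimizer for any $\phi$ in the unit ball of $C^2(\mathbb R)$. For a second integrand of this kind, the minimizers contain a full shift for all these potentials.

*Key words:* Turnpike properties, periodic minimizers, quasi-periodic minimizers, generic potentials.

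## 1. INTRODUCTION

We consider the variational problem of order $n\geq2$,

$$(P_\infty)\qquad \mu(f)=\inf\{J^f(w):\ w\in W^{n,1}_{loc}[0,\infty)\},$$

where

$$J^f(w)=\liminf_{T\to\infty}\frac1T\int_0^T f(w,w',\dots,w^{(n)})\,dt .$$

Points of $\mathbb R^{n+1}$ are written $x=(X,x_n)$, with $X=(x_0,\dots,x_{n-1})$. We put $X_w=(w,\dots,w^{(n-1)})$ and $x_w=(X_w,w^{(n)})$, and call $X_w$ the phase curve of $w$. Let $\mathfrak M_n$ be the set of $f\in C^\infty(\mathbb R^{n+1})$ which are quadratic polynomials in $x_n$ and satisfy, for some $a,b>0$,

$$\partial^2f/\partial x_n^2\ge a,\qquad f(x)\ge a|x|^2-b. \tag{1.1}$$

Given a potential $\phi$, we write $f+\phi$ for the integrand $f(x)+\phi(x_0)$. The norm $\|\phi\|$ is $\sup_{\mathbb R}(|\phi|+|\phi'|+|\phi''|)$.

Our terminology is that of [7]. A function $w$ is *$(f)$-good* if $\int_0^T(f(x_w)-\mu(f))\,dt$ is bounded in $T$. Good functions are minimizers, and periodic minimizers are good. The set of limit points of $X_w(t)$ as $t\to\infty$ is denoted by $\Omega(w)$. The integrand has the *asymptotic turnpike property* (ATP) if all good functions have the same limit set.

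For $n=2$ the problem arises in the thermodynamics of second order materials [2]. Leizarowitz and Mizel [5] and Zaslavski [11] proved that it has a periodic minimizer. Marcus and Zaslavski [7, Theorems 3.1, 3.2] then obtained the following result, for a class of integrands which contains $\mathfrak M_2$.

*For each $f$ there is a smooth potential $\phi$, bounded together with all its derivatives, such that for $0<s<1$ the integrand $f+s\phi$ has (ATP) and exactly one periodic minimizer up to translation.*

They deduced that $G(w',w'')+\phi(w)$ has (ATP) for a generic $C^2$ potential. These arguments, and those of the sequel [8], use the fact that phase curves lie in a plane. For $n\ge3$ one expects individual integrands with complicated minimizers. The question is whether a small potential can always remove them.

First order systems suggest that it can. For a Tonelli Lagrangian on a closed manifold of any dimension, Mañé [6] proved that a generic potential leaves only one minimizing measure. According to a recent preprint of Du, Su and Thieullen [3], the Aubry set is a single periodic orbit or equilibrium for an open dense set of $C^2$ potentials.

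We show that for scalar problems of higher order both uniqueness and periodicity can fail on open sets of potentials. Uniqueness is lost in order three, even for integrands of the separated form used in [7].

THEOREM 1.1. – *There is a function $G\in C^\infty(\mathbb R^3)$, with $G(x_1,x_2,x_3)+x_0^2\in\mathfrak M_3$ and $G(-x_1,x_2,-x_3)=G(x_1,x_2,x_3)$, which has the following property. Let $\phi\in C(\mathbb R)$ satisfy*

$$\lim_{|\xi|\to\infty}\phi(\xi)=\infty,\qquad \max_{[-1,1]}\phi-\min_{\mathbb R}\phi<1. \tag{1.2}$$

*Then $G+\phi$ has a non-constant periodic minimizer $w$ such that $t\mapsto w(st)$ is a minimizer for every $s\in[1,2]$. In particular $G+\phi$ does not have (ATP).*

If $G$ is replaced by $kG$, the bound $1$ in (1.2) becomes $k$. Thus any continuous coercive potential can be covered.

Our main result is that in order six and higher periodic minimizers may be absent altogether, for every small potential.

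THEOREM 1.2. – *Let $n\ge6$ and let $\alpha$ be irrational. There is $f\in\mathfrak M_n$ such that, for every $\phi\in C^2(\mathbb R)$ with $\|\phi\|\le1$:*

*(i) $f+\phi$ has no periodic (or constant) minimizer.*

*(ii) The limit set of every good function is a non-empty union of two-dimensional tori.*

*(iii) There are $\tau>0$ and a continuum of good functions with pairwise disjoint limit sets, each of the form $W(t/\tau,\alpha t/\tau)$ with $W\in C(\mathbb R^2/\mathbb Z^2)$.*

The frequency ratio in (iii) does not depend on $\phi$, and no Diophantine condition is imposed on it. The same construction gives two further examples.

THEOREM 1.3. – *(i) For $n\ge4$ there is $f\in\mathfrak M_n$ such that, whenever $\|\phi\|\le1$, $f+\phi$ has a continuum of periodic minimizers with pairwise disjoint phase curves.*

*(ii) For $n\ge6$ there is $f\in\mathfrak M_n$ such that, whenever $\|\phi\|\le1$, $f+\phi$ has good minimizers $w_s$, $s\in\{0,1\}^{\mathbb Z}$, defined on $\mathbb R$, with the following properties. The function $w_{s'}$ is a translate of $w_s$ if and only if $s'$ is a shift of $s$. The function $w_s$ is periodic if and only if $s$ is. If $s$ has minimal period $k$, the minimal period of $w_s$ lies in $[6k,7k]$.*

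Combining [7] with Theorem 1.3(i), and with Theorem 1.1 for potentials near $x_0^2/2$, we obtain the exact range of validity of the result quoted above.

COROLLARY 1.1. – *Let $n\ge2$. The statement "for each $f\in\mathfrak M_n$ there are potentials $\phi$, with $\|\phi\|$ arbitrarily small, such that $f+\phi$ has (ATP)" is true if and only if $n=2$. The same holds with (ATP) replaced by uniqueness, up to translation, of the periodic minimizer.*

The integrands in Theorems 1.2 and 1.3 depend on all the variables, as in [7, Theorem 3.1]. We do not know whether Theorem 1.2(i) can hold for an integrand of separated form, or for $n=3,4,5$.

The examples rest on the fact that a potential sees only the distribution of the values of $w$. A dilation of time preserves this distribution, and this leads to Theorem 1.1. So does a *shear* of the graph, $(t,w)\mapsto(t+C(w),w)$, since the time added on each ascent is removed on the next descent. We construct an integrand which is locally invariant under $d$ shears. After one oscillation of $w$ these shears return transformed by a prescribed matrix $A$, and no small potential can alter this matrix. For Theorem 1.2 we take an irrational rotation.

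The closest earlier example known to us is [3, Proposition F.1]. It is a time-periodic first order Lagrangian on the circle whose minimizers keep an irrational frequency under all small time-independent potentials. There one frequency is supplied by the forcing, whereas our problems are autonomous. The stability of non-periodic ground states has also been studied for one-dimensional lattice gases with interactions of infinite range [4].

Several of our tools are classical. Reflection at a critical point appears in [7, Corollary 3.1]. The prolongation of point transformations is described in [9]. The subtraction of a total derivative to make an integrand non-negative is the differential form of the decomposition in [5]. Theorem 1.3(ii) uses the affine model of Smale's horseshoe [10].

Theorem 1.1 is proved in section 2. Section 3 contains the construction with shears, and section 4 derives Theorems 1.2 and 1.3 from it. Two technical lemmas are proved in the appendices.

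## 2. PROOF OF THEOREM 1.1

For $(x_1,x_2)\ne0$ let $\lambda=\lambda(x_1,x_2)$ be the positive root of

$$\lambda^4=\lambda^2x_1^2+x_2^2. \tag{2.1}$$

It is a smooth function, and $\lambda(sx_1,s^2x_2)=s\lambda(x_1,x_2)$ for $s>0$. Hence

$$G_0=\lambda^{-6}(x_3+\lambda^2x_1)^2$$

is invariant under $(x_1,x_2,x_3)\mapsto(sx_1,s^2x_2,s^3x_3)$.

Choose $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/2,8]$. Choose a smooth function $V(x_1,x_2)\ge0$, even in $x_1$, which vanishes exactly on $\{1\le\lambda\le4\}$ and equals $x_1^2+x_2^2$ outside a compact set. Put

$$G_1=\chi(\lambda)G_0+(1-\chi(\lambda))x_3^2+V,$$

where $\chi(\lambda)=0$ at the origin. This function is smooth and non-negative. It satisfies (1.1) in the variables $x_1,x_2,x_3$ and has the symmetry required in the theorem. Moreover,

$$G_1\ge G_0\ \text{ if }\tfrac12\le\lambda\le8,\qquad G_1=G_0\ \text{ if }1\le\lambda\le4. \tag{2.2}$$

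LEMMA 2.1. – *There is $\delta>0$ such that the inequality $\int_IG_1(w',w'',w''')\,dt<\delta$ on a closed interval $I$ has the following consequences.*

*(i) If $|I|=4$, then $w'$ has a zero in $I$.*

*(ii) If $|I|=48$, then on $I$ the function $\lambda(w',w'')$ takes values in $[1/2,8]$, and its maximum is at most twice its minimum.*

*Proof.* – Fix $I$ and consider a sequence $w_j$ along which the integral tends to zero. A subsequence of $w_j'$ converges weakly in $W^{2,2}(I)$, and strongly in $C^1(I)$, to a function $u$. By lower semicontinuity [1], $G_1(u,u',u'')=0$ a.e. Thus $\lambda=\lambda(u,u')\in[1,4]$ and $u''=-\lambda^2u$. Differentiating (2.1) gives

$$\lambda(2\lambda^2-u^2)\lambda'=u'(u''+\lambda^2u)=0 .$$

Since $u^2\le\lambda^2$, the function $\lambda$ is constant and $u=\lambda\cos(\lambda t+t_0)$. This function takes both signs on every interval of length $4$. Both assertions follow by contradiction. □

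*Proof of Theorem 1.1.* – Put $G=72\delta^{-1}G_1$ and $F=G+\phi$. We may assume that $\min\phi=0$. Then $F\ge0$, and $\phi<1$ on $[-1,1]$.

*Step 1.* By an *arc* we mean a function $u\in W^{3,2}(0,\ell)$, with $4\le\ell\le24$, such that $u'(0)=u'(\ell)=0$. Its even $2\ell$-periodic extension lies in $W^{3,2}_{loc}(\mathbb R)$ and gives $F$ the same mean value. Let $m$ be the infimum of this mean value over all arcs. Then $\mu(F)\le m$. The arc $\cos t$, $0\le t\le2\pi$, shows that $m<1$.

Consider a minimizing sequence of arcs. Their extensions have derivatives bounded in $W^{2,2}_{loc}$, and each of them takes a value in the bounded set $\{\phi\le1\}$. Along a subsequence the lengths converge and the extensions converge weakly in $W^{3,2}_{loc}$. By lower semicontinuity, $m$ is attained. Let $u$ be the extension of an optimal arc.

*Step 2.* We show that $\mu(F)\ge m$. Let $w$ be any function with $J^F(w)<\infty$. In each interval $I_k=[8k,8k+4]$ which contains a zero of $w'$, mark one such zero. The marks are at least $4$ apart, and they divide $(0,T)$ into open pieces.

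A piece of length $\ell>24$ contains at least $(\ell-12)/8\ge\ell/16$ of the intervals $I_k$, and $w'$ has no zero in these. By Lemma 2.1(i), the integral of $F$ over this piece is at least $72\ell/16\ge m\ell$. A piece of length at most $24$ is an arc, unless it is the first or the last. Therefore $\int_0^TF(x_w)\,dt\ge m(T-48)$. It follows that $\mu(F)=m$ and that $u$ is a minimizer.

*Step 3.* The interval $[0,48]$ contains a period of $u$. It is covered by copies of the optimal arc and of its reflection, of total length less than $72$. Hence $\int_0^{48}G_1(u',u'',u''')\,dt<\delta$ and Lemma 2.1(ii) applies. In particular $u$ is not constant.

Let $\lambda_0=\min\lambda(u',u'')$ and $w(t)=u(t/\lambda_0)$. For $s\in[1,2]$, the function $\lambda$ stays in $[1,4]$ along $w(s\,\cdot)$. The mean value of $G_0+\phi$ is unchanged by dilations of time. So (2.2) gives

$$J^F(w(s\,\cdot))=J^{G_0+\phi}(u)\le J^F(u)=m .$$

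These minimizers have different limit sets, because the maxima of their derivatives differ. □

## 3. AN INTEGRAND INVARIANT UNDER SHEARS

Throughout this section $d\ge1$ and $n\ge2d+2$, and $A$ is an invertible $d\times d$ matrix for which $1$ is not an eigenvalue. We work near the phase curve $\Gamma(\theta)=X_{\sin}(\theta)$. First we introduce coordinates in which $d$ shears act as translations. Next we show that, up to a total derivative, a potential does not involve the corresponding $d$ coordinates. Finally we solve the perturbed problem in the remaining ones.

Let $D=\sum_{j<n}x_{j+1}\partial/\partial x_j$, so that $\frac d{dt}S(X_w)=DS(x_w)$. Let $c$ be a smooth function of one variable with primitive $C$, and put $\rho_c(x)=1+c(x_0)x_1$. Where $\rho_c>0$, the shear $(t,w)\mapsto(t+C(w),w)$ carries graphs to graphs and multiplies $dt$ by $\rho_c$. Its action on derivatives is the map $\Sigma_c:x\mapsto\tilde x$ given by

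$$\tilde x_0=x_0,\qquad\tilde x_{j+1}=\rho_c^{-1}D\tilde x_j .$$

Since $\tilde x_j$ depends only on $x_0,\dots,x_j$, the map $\Sigma_c$ also acts on $X$. The component $\tilde x_n$ is affine in $x_n$, with slope $\rho_c^{-n-1}$. Composition of shears and the chain rule give

$$\Sigma_c\Sigma_{\tilde c}=\Sigma_{c+\tilde c},\qquad\rho_{c+\tilde c}=(\rho_c\circ\Sigma_{\tilde c})\,\rho_{\tilde c}, \tag{3.1}$$

$$D(S\circ\Sigma_c)=\rho_c\,(DS)\circ\Sigma_c\qquad\text{for }S=S(X). \tag{3.2}$$

On $\{x_1\ne0\}$ we may use as coordinates for $X$ the value $x_0$ and the first $n-1$ derivatives of the inverse function $t(w)$. In these coordinates,

$$\Sigma_c\ \text{ adds the vector }\ (0,c,c',\dots,c^{(n-2)})(x_0). \tag{3.3}$$

Put $P(\xi)=(1,\xi,\dots,\xi^{d-1})$. The next lemma, proved in Appendix A, joins $P$ to $A^TP$.

LEMMA A. – *There is $q\in C^\infty(\mathbb R,\mathbb R^d)$ such that:*

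*(i) $q=P$ on $(-\infty,-1/3]$ and $q=A^TP$ on $[1/3,\infty)$;*

*(ii) $q,q',\dots,q^{(n-2)}$ span $\mathbb R^d$ at every point, and $q^{(d)},\dots,q^{(n-2)}$ span $\mathbb R^d$ at every point of $[-1/4,1/4]$;*

*(iii) $|g|+|g'|\le1/20$, both for $g=q-P$ on $(-\infty,-1/4]$ and for $g=q-A^TP$ on $[1/4,\infty)$.*

On the strip $\{(\theta,\xi):|\xi-\sin\theta|<1/2\}$ define

$$c(\theta,\xi)=\begin{cases}q(\xi),&-\pi/2\le\theta\le\pi/2,\\ A^TP(\xi),&\pi/2\le\theta\le3\pi/2,\end{cases}\qquad c(\theta+2\pi,\xi)=A^Tc(\theta,\xi).$$

By Lemma A(i), $c$ is smooth and *locally independent of $\theta$*. For $\kappa\in\mathbb R^d$ we abbreviate $\Sigma_{\kappa\cdot c(\theta,\cdot)}$ to $\Sigma^\theta_\kappa$. The following lemma accounts for the order six in Theorem 1.2.

LEMMA 3.1. – *For every $\theta$, the vector $\Gamma'(\theta)$ and the $d$ vectors $\partial_{\kappa_i}\Sigma^\theta_\kappa\Gamma(\theta)|_{\kappa=0}$ are linearly independent.*

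*Proof.* – Suppose that $\cos\theta\ne0$. By (3.3) and Lemma A(ii), the $d$ vectors are independent. Their $x_0$-components vanish, while that of $\Gamma'$ does not.

Suppose that $\cos\theta=0$, and let $\kappa\ne0$. Then $\kappa\cdot c(\theta,\cdot)$ is a non-zero polynomial of degree less than $d$. Let $C$ be its primitive which vanishes at $\sin\theta$. The order $j$ of this zero satisfies $1\le j\le d$. The components of $\frac d{d\epsilon}\Sigma^\theta_{\epsilon\kappa}\Gamma(\theta)|_{\epsilon=0}$ are the derivatives of orders $0,\dots,n-1$, at $t=\theta$, of the function

$$-C(\sin t)\cos t .$$

This function has a zero of order exactly $2j+1$, and $3\le2j+1\le n-1$. So the vector is non-zero and its $x_1$-component vanishes. The $x_1$-component of $\Gamma'(\theta)$ is $\pm1$. □

The span of these $d+1$ vectors is $2\pi$-periodic in $\theta$. Parallel transport gives a smooth orthonormal frame $N(\theta):\mathbb R^{n-1-d}\to\mathbb R^n$ of its orthogonal complement, with $N(\theta+2\pi)=N(\theta)Q$ for a constant orthogonal matrix $Q$. Put

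$$\Xi(\theta,z,\kappa)=\Sigma^\theta_\kappa\big(\Gamma(\theta)+N(\theta)z\big).$$

This map respects the identification

$$(\theta+2\pi,z,\kappa)\sim(\theta,Qz,A\kappa). \tag{3.4}$$

Let $|\kappa|_\theta^2=\sum_j\zeta(\theta-2\pi j)|A^j\kappa|^2$, where $\zeta\ge0$ is smooth and compactly supported, and $\sum_j\zeta(\theta-2\pi j)=1$. This norm also respects (3.4). It is the Euclidean norm when $A$ is orthogonal.

Modulo (3.4), $\Xi$ is injective on the circle $\{z=0,\kappa=0\}$. By Lemma 3.1 it is a local diffeomorphism along this circle. Hence, for small $r$, it is a diffeomorphism on a neighbourhood of $\{|z|\le r,\ |\kappa|_\theta\le r\}/\!\sim$. Let $U$ be the image of $\{|z|<r,\ |\kappa|_\theta<r\}$. We fix $r$ so small that, on $U$,

$$|x_0-\sin\theta|+|x_1-\cos\theta|<10^{-2},\qquad \rho:=\big(1-x_1\,\kappa\cdot c(\theta,x_0)\big)^{-1}\in[\tfrac12,2]. \tag{3.5}$$

Note that $x_0$ depends only on $(\theta,z)$. We define one more coordinate $v$ on $U\times\mathbb R$ by

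$$x=\Sigma^\theta_\kappa(y),\qquad y=\big(\Gamma(\theta)+N(\theta)z,\ \sin^{(n)}\theta+v\big).$$

It is affine in $x_n$ with positive slope, and $\rho(x)=\rho_{\kappa\cdot c}(y)$. Our basic integrand is

$$f_0=\rho^{-1}(v^2+|z|^2)\qquad\text{on }U\times\mathbb R .$$

It is single-valued, smooth and non-negative. It is quadratic in $x_n$ with positive leading coefficient.

LEMMA 3.2. – *The functions $\Theta=\rho D\theta$, $Z=\rho Dz$ and $Y=\rho D\kappa$ depend only on $(\theta,z,v)$. They are affine in $v$, and $(\Theta,Z,Y)=(1,0,0)$ when $z=0$ and $v=0$.*

*Proof.* – Let $x=\Sigma^{\theta_0}_{\kappa_0}(y)$ as above. Since $c$ is locally independent of $\theta$, (3.1) shows that near $y$ the fixed map $\Sigma^{\theta_0}_{\kappa_0}$ acts by $(\theta,z,\kappa)\mapsto(\theta,z,\kappa+\kappa_0)$. By (3.2), the value of $(\Theta,Z,Y)$ at $x$ equals that of $(D\theta,Dz,D\kappa)$ at $y$. The latter is independent of $\kappa_0$ and affine in $v$. The last assertion holds because the phase curve of $\sin t$ has coordinates $(t,0,0)$. □

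Now let $\psi=\phi-\mu$, where $\phi\in C^2(\mathbb R)$ and $\mu\in\mathbb R$. The form $\psi(\xi)c(\theta,\xi)\,d\xi$ is closed on the strip. For any primitive $\Psi$, the difference $\Psi(\theta+2\pi,\xi)-A^T\Psi(\theta,\xi)$ is constant. As $A^T-I$ is invertible, there is exactly one function $\Psi$ with

$$\Psi_\theta=0,\qquad\Psi_\xi=\psi c,\qquad\Psi(\theta+2\pi,\xi)=A^T\Psi(\theta,\xi).$$

It depends linearly on $\psi$. On bounded parts of the strip its $C^3$ norm is at most a constant times $\|\psi\|$. The function $\kappa\cdot\Psi(\theta,x_0)$ is single-valued on $U$, and

$$\rho D(\kappa\cdot\Psi)=Y\cdot\Psi+\psi\rho x_1\,\kappa\cdot c=Y\cdot\Psi+\psi(\rho-1).$$

This gives the central identity of the construction,

$$\rho\big(f_0+\psi-D(\kappa\cdot\Psi)\big)=v^2+|z|^2+B(\theta,z,v),\qquad B:=\psi(x_0)-Y\cdot\Psi(\theta,x_0). \tag{3.6}$$

*For every potential, the right hand side is independent of $\kappa$.*

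For small $z,v$ put $L=(v^2+|z|^2+B)/\Theta$ and $E=Z/\Theta$. The next lemma is proved in Appendix B.

LEMMA B. – *If $\|\phi\|$ is small, there are $\mu\in\mathbb R$, $z_*,p\in C^1(\mathbb R,\mathbb R^{n-1-d})$ and $v_*\in C(\mathbb R)$ such that*

$$Qz_*(\theta+2\pi)=z_*(\theta),\quad Qp(\theta+2\pi)=p(\theta),\quad v_*(\theta+2\pi)=v_*(\theta), \tag{3.7}$$

*and, along $(\theta,z_*(\theta),v_*(\theta))$,*

$$z_*'=E,\qquad p'=L_z-E_z^Tp,\qquad L_v=p\cdot E_v,\qquad\int_0^{2\pi}L\,d\theta=0 . \tag{3.8}$$

*The quadruple $(\mu,z_*,p,v_*)$ vanishes for $\phi=0$, and tends to zero in $\mathbb R\times C^1\times C^1\times C^0$ as $\|\phi\|\to0$.*

Since $A-I$ is invertible, $(Y/\Theta)(\theta,z_*,v_*)$ has exactly one primitive $\kappa_*$ with $A\kappa_*(\theta+2\pi)=\kappa_*(\theta)$. It satisfies $\sup_\theta|\kappa_*|_\theta\to0$ as $\|\phi\|\to0$. For $h\in\mathbb R^d$ put

$$\gamma_h(\theta)=\Xi\big(\theta,z_*(\theta),\kappa_*(\theta)+h\big),$$

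for those $\theta$ at which $|\kappa_*+h|_\theta<r$. Then

$$\gamma_h(\theta)=\Sigma^\theta_h\gamma_0(\theta),\qquad\gamma_h(\theta+2\pi)=\gamma_{Ah}(\theta). \tag{3.9}$$

PROPOSITION 3.1. – *Let $\|\phi\|$ be small and let $\mu$ be as in Lemma B. There is $S\in C^1(U)$, with $\|S\|_{C^1(U)}\to0$ as $\|\phi\|\to0$, such that*

$$R_0:=f_0+\phi-\mu-DS\ge0\qquad\text{on }U\times\mathbb R .$$

*The phase curves in $U$ along which $R_0=0$ a.e. are exactly the arcs of the curves $\gamma_h$, traversed with $d\theta/dt=\Theta(\theta,z_*,v_*)/\rho$.*

*Proof.* – Let $\sigma(0)=0$ and $\sigma'=L(\theta,z_*,v_*)-(p\cdot z_*)'$. By (3.7) and (3.8), $\sigma$ is $2\pi$-periodic. Put

$$S=\kappa\cdot\Psi(\theta,x_0)+\sigma(\theta)+p(\theta)\cdot z .$$

This function is single-valued and small in $C^1(U)$. By (3.6),

$$\rho R_0=H(\theta,z,v):=v^2+|z|^2+B-\Theta(\sigma'+p'\cdot z)-p\cdot Z .$$

Near $(z_*,v_*)$ we have $H/\Theta=L-\sigma'-p'\cdot z-p\cdot E$. So (3.8) shows that $H$, $H_z$ and $H_v$ vanish at $(\theta,z_*(\theta),v_*(\theta))$.

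By Lemma 3.2, $H=v^2+|z|^2+H_0(\theta,z)+vH_1(\theta,z)$. The functions $H_0,H_1$ and their first two derivatives in $z$ tend to zero with $\|\phi\|$, uniformly for $|z|<r$. Expand $H$ about $(z_*,v_*)$. The function $H_0+v_*H_1$ leaves a remainder $o(1)|z-z_*|^2$, and $(v-v_*)H_1$ leaves a remainder $o(1)|v-v_*||z-z_*|$. Hence, for small $\|\phi\|$,

$$H\ge\tfrac12\big(|z-z_*(\theta)|^2+(v-v_*(\theta))^2\big),\qquad|z|<r,\ v\in\mathbb R .$$

If $R_0(x_w)=0$ a.e., then $z=z_*(\theta)$ everywhere and $v=v_*(\theta)$ a.e. By Lemma 3.2, $d\theta/dt=\Theta/\rho>0$ and $d\kappa/d\theta=Y/\Theta$. Thus $\kappa-\kappa_*$ is constant.

Conversely, traverse $\gamma_h$ at the stated rate. Its velocity in the coordinates $(\theta,z,\kappa)$ is $(\Theta,Z,Y)/\rho$, evaluated at $v=v_*$. In the original coordinates this is $(x_1,\dots,x_n)$, with $x_n$ determined by $v=v_*$. So $\gamma_h$ is the phase curve of a $C^n$ function along which $R_0=0$. □

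## 4. PROOF OF THEOREMS 1.2, 1.3

We have to extend $f_0$ to the whole space and to discard the unwanted curves $\gamma_h$. Both are done by the next lemma. The penalty it uses vanishes on a set $K$ which in our applications has non-empty interior, so that the curves we retain can move with $\phi$ at no cost.

LEMMA 4.1. – *Let $U\subset\mathbb R^n$ be any open set and let $K\subset U$ be compact. Let $f_0\in C^\infty(U\times\mathbb R)$ be non-negative, and quadratic in $x_n$ with positive leading coefficient. There are $f\in\mathfrak M_n$ and $\epsilon>0$ with the following property.*

*Suppose that $\phi\in C(\mathbb R)$, $\mu\in\mathbb R$ and $S\in C^1(U)$ satisfy*

$$\sup|\phi|,\ |\mu|,\ \|S\|_{C^1(U)}\le\epsilon,\qquad R_0:=f_0+\phi-\mu-DS\ge0 .$$

*Call $w\in W^{n,1}_{loc}(\mathbb R)$ calibrated if $X_w(\mathbb R)\subset K$ and $R_0(x_w)=0$ a.e., and suppose that a calibrated function exists. Then:*

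*(i) $\mu(f+\phi)=\mu$, and calibrated functions are $(f+\phi)$-good;*

*(ii) every periodic minimizer of $f+\phi$ is calibrated;*

*(iii) the limit set of every $(f+\phi)$-good function is a non-empty union of phase curves of calibrated functions.*

*Proof.* – Choose $\chi\in C_c^\infty(U)$, $0\le\chi\le1$, equal to $1$ near $K$. Choose a smooth function $V(X)\ge0$ which vanishes exactly on $K$ and equals $|X|^2$ for large $|X|$. Then

$$f=\chi f_0+(1-\chi)x_n^2+V$$

belongs to $\mathfrak M_n$. Put $R=f+\phi-\mu-D(\chi S)$.

Where $\chi=1$ we have $d\chi=0$, so $R=R_0+V$. Where $\chi<1$, the function $V$ is bounded away from zero. Together with (1.1) this gives $f\ge a_0(1+|x|^2)$ there, for some $a_0>0$. Also $|R-f|\le C\epsilon(1+|x|)$ everywhere, with $C$ depending only on $\chi$. Consequently, for small $\epsilon$, the function $R$ is non-negative and vanishes exactly where $X\in K$ and $R_0=0$. It is convex in $x_n$ and satisfies $R\ge a_1|x|^2-b_1$ with $a_1>0$.

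For every $w$,

$$\int_0^T(f+\phi-\mu)(x_w)\,dt=\int_0^TR(x_w)\,dt+(\chi S)(X_w)\Big|_0^T,$$

and the last term is bounded. This proves (i) and (ii).

If $w$ is good, then $\int_0^\infty R(x_w)\,dt<\infty$. Hence $w$ is bounded in $W^{n,2}(T,T+1)$, uniformly in $T$, and $\Omega(w)\ne\emptyset$. Let $t_j\to\infty$ and $X_w(t_j)\to X$. A subsequence of $w(t_j+\cdot)$ converges weakly in $W^{n,2}_{loc}(\mathbb R)$ to a function $u$. It satisfies $X_u(0)=X$ and $X_u(\mathbb R)\subset\Omega(w)$. By lower semicontinuity $R(x_u)=0$ a.e., so $u$ is calibrated. □

It suffices to prove both theorems for $\|\phi\|\le\epsilon_0$, with some $\epsilon_0>0$, since $f$ may then be replaced by $f/\epsilon_0$.

Suppose first that $A$ is orthogonal. Let $\|\phi\|$ be so small that $|z_*|,|\kappa_*|<r/8$. For $|h|\le7r/8$ the curve $\gamma_h$ is defined for all $\theta$, and it is the phase curve of a function $w_h$ on $\mathbb R$. Its component $x_0=\xi(\theta)$ is $2\pi$-periodic and independent of $h$. Along $\gamma_h$,

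$$\frac{dt}{d\theta}=\frac\rho\Theta=\frac1\Theta+(\kappa_*+h)\cdot c(\theta,\xi)\,\xi' .$$

Let $g$ be the primitive of $c(\theta,\xi)\xi'$ which satisfies $g(\theta+2\pi)=A^Tg(\theta)$. We choose the origin of time so that $t_h(\theta)=t_0(\theta)+h\cdot g(\theta)$. The derivative of $t_0$ is periodic, so $t_0(\theta+2\pi)=t_0(\theta)+\tau$ for some $\tau>0$. Hence $t_h(\theta+2\pi)=t_{Ah}(\theta)+\tau$, that is,

$$w_h(t+\tau)=w_{Ah}(t). \tag{4.1}$$

The function $|\kappa-\kappa_*(\theta)|$ is single-valued on $U$. So curves $\gamma_h$ with different values of $|h|$ are disjoint.

*Proof of Theorem 1.2.* – Let $d=2$. Denote by $\mathcal R_b$ the rotation of the plane through the angle $2\pi b$, and take $A=\mathcal R_\alpha$. Apply Lemma 4.1 and Proposition 3.1 with

$$K=\{|z|\le r/2,\ r/4\le|\kappa|\le3r/4\}.$$

The calibrated functions are the translates of those $w_h$ for which $\gamma_h$ lies in $K$. This condition implies $r/8\le|h|\le7r/8$, and it holds whenever $3r/8\le|h|\le5r/8$.

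By (3.9) and the irrationality of $\alpha$, both $\Omega(w_h)$ and the closure of $\gamma_h$ are equal to the torus

$$\{z=z_*(\theta),\ |\kappa-\kappa_*(\theta)|=|h|\}.$$

In particular no calibrated function is periodic. Since limit sets are closed, assertions (i) and (ii) follow from Lemma 4.1.

For $3r/8\le|h|\le5r/8$ put

$$W(a,b)=w_{\mathcal R_{b-\alpha a}h}(\tau a).$$

This function is continuous, and by (4.1) it is $\mathbb Z^2$-periodic. As $w_h(t)=W(t/\tau,\alpha t/\tau)$, we obtain (iii) by varying $|h|$. □

*Proof of Theorem 1.3(i).* – Take $d=1$, $A=-1$ and $K=\{|z|\le r/2,\ |\kappa|\le r/2\}$. The functions $w_h$, $0\le h\le r/4$, are calibrated and have disjoint phase curves. By (4.1) they have period $2\tau$. □

*Proof of Theorem 1.3(ii).* – Take $d=2$ and $A=\operatorname{diag}(3,1/3)$. We shall glue $f_0$ to a sheared copy of itself, so that each ascent can be made along either of two routes.

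*Step 1. The curves.* Let $\eta>0$ be small and put $e=(\eta,\eta)$. Let $T$ denote the shift, $(Ts)_j=s_{j+1}$, and put

$$h(s)=2\eta\Big(\sum_{j\ge0}s_j3^{-j-1},\ \sum_{j\ge1}s_{-j}3^{-j}\Big),\qquad s\in\{0,1\}^{\mathbb Z}.$$

This map is continuous and injective, with values in $[0,\eta]^2$. It satisfies

$$h(Ts)-s_0e=A(h(s)-s_0e), \tag{4.2}$$

$$|h(s)-h(s')|\ge\eta/3\ \text{ and }\ |h(Ts)-h(Ts')|\ge\eta/3\qquad\text{if }s_0\ne s_0'. \tag{4.3}$$

Define

$$\beta_s(\theta)=\Sigma_{s_0e\cdot P}\,\gamma_{h(s)-s_0e}(\theta),\qquad-\pi/2\le\theta\le3\pi/2 .$$

Each $\beta_s$ is an arc of a phase curve, being the image of one under a shear. Since $\sin(\pi/8)>1/3+10^{-2}$, it follows from Lemma A(i), (3.1), (3.5), (3.9) and (4.2) that

$$\beta_s(\theta)=\gamma_{h(s)}(\theta)\ \text{ for }\theta\le-\tfrac\pi8,\qquad\beta_s(\theta)=\gamma_{h(Ts)}(\theta-2\pi)\ \text{ for }\theta\ge\tfrac\pi8 . \tag{4.4}$$

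Thus $\beta_s$ ends where $\beta_{Ts}$ begins. The arcs $\beta_{T^js}$, $j\in\mathbb Z$, join to form the phase curve of a function $w_s$, which we normalize by $X_{w_s}(0)=\beta_s(-\pi/2)$. The duration of each arc tends uniformly to $2\pi$ as $\eta,\|\phi\|\to0$, so we may assume that it lies in $[6,7]$.

Suppose that $\beta_s(\theta)=\beta_{s'}(-\pi/2)$ with $\theta<3\pi/2$. Comparison of the components $x_0$ excludes $|\theta|\le\pi/8$. Then (4.4) gives $\theta=-\pi/2$ and $h(s)=h(s')$, so $s=s'$. This proves the assertions about translates and periods. It remains to find one integrand for which all the $w_s$ are calibrated.

*Step 2. Separation of the routes.* Let $\mathcal Z=\{x_1\ge0,\ |x_0|\le1/2\}$. In this step $\phi=0$, so that $\gamma_0=\Gamma$ and $\beta_s(\theta)\in\mathcal Z$ exactly when $|\theta|\le\pi/6$. We claim that the compact sets

$$\Lambda_i=\{\beta_s(\theta):\ |\theta|\le\pi/6,\ s_0=i\},\qquad i=0,1,$$

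are disjoint.

Suppose that $\beta_s(\theta)=\beta_{s'}(\theta')$ is a common point, with $s_0=0$ and $s'_0=1$. Comparison of the components $x_0$ gives $\theta=\theta'$. By (3.3), the function

$$\Delta=u\cdot q-e\cdot P,\qquad u=h(s)-h(s')+e,$$

vanishes at $\xi=\sin\theta$ together with its first $n-2$ derivatives.

If $|\xi|\le1/4$, then $u=0$ by Lemma A(ii), since $P''=0$. This forces $e=0$, a contradiction.

If $-1/2\le\xi\le-1/4$, write $\Delta=(h(s)-h(s'))\cdot P+u\cdot(q-P)$. For any $a\in\mathbb R^2$ and $|\xi|\le1/2$, the vector $(a\cdot P,a\cdot P')(\xi)$ has length at least $|a|/2$. Using $|u|\le3\eta$, (4.3) and Lemma A(iii), we get

$$|(\Delta,\Delta')(\xi)|\ge\eta/6-3\eta/20>0 .$$

If $1/4\le\xi\le1/2$, the same estimate applies, because by (4.2)

$$\Delta=(h(Ts)-h(Ts'))\cdot P+u\cdot(q-A^TP).$$

The claim is proved.

*Step 3. Gluing.* Let $U'=\{|z|<r/2,\ |\kappa|_\theta<r/2\}$ and $\Sigma=\Sigma_{-e\cdot P}$. We fix $\eta$ so small that $\Sigma$ maps the closure of $U'$ into $U$, that $|e|_\theta<r/2$ for $-2\pi\le\theta\le0$, and that for $\phi=0$ all the arcs $\beta_s$ lie in $U'$.

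By (3.5), each point of $U\setminus\mathcal Z$ has coordinates with $-2\pi+\pi/8<\theta<-\pi/8$. The part of $U$ defined by these inequalities is connected, and $c=P$ there. On it, therefore, $\Psi(\theta,x_0)=\Pi(x_0)$ for some primitive $\Pi$ of $\psi P$. With $S$ as in Proposition 3.1, define over $U'$

$$f_1=\rho_{-e\cdot P}\,(f_0\circ\Sigma),\qquad S_1=S\circ\Sigma+e\cdot\Pi(x_0).$$

The integrand $f_1$ does not depend on $\phi$, and $\|S_1\|_{C^1(U')}\to0$ as $\|\phi\|\to0$. Since $D(e\cdot\Pi)=\psi(1-\rho_{-e\cdot P})$, formula (3.2) gives

$$R_1:=f_1+\psi-DS_1=\rho_{-e\cdot P}\,(R_0\circ\Sigma)\ge0 .$$

Hence $R_{s_0}$ vanishes along $\beta_s$, for either value of $s_0$.

Over $U'\setminus\mathcal Z$, in the coordinates just chosen, $\Sigma$ replaces $\kappa$ by $\kappa-e$ and fixes $\theta,z,v$. By (3.1), $\rho\circ\Sigma=\rho_{-e\cdot P}\,\rho$ there. It follows that

$$f_1=f_0\ \text{ and }\ S_1=S\qquad\text{over }U'\setminus\mathcal Z . \tag{4.5}$$

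Choose disjoint open sets $O_0,O_1\subset U'$ containing $\Lambda_0,\Lambda_1$, and put $\hat U=(U'\setminus\mathcal Z)\cup O_0\cup O_1$. Let $(\hat f,\hat S)$ be equal to $(f_1,S_1)$ over $O_1$, and to $(f_0,S)$ over $(U'\setminus\mathcal Z)\cup O_0$. By (4.5) the definitions agree on the intersection of these two open sets, and $\hat f+\psi-D\hat S\ge0$.

Let $K\subset\hat U$ be a compact neighbourhood of the union of the arcs $\beta_s$ for $\phi=0$. As $\|\phi\|\to0$, the perturbed arcs converge to these, uniformly in $s$. So for small $\|\phi\|$ they lie in $K$. Since $\mathcal Z$ is closed, for small $\|\phi\|$ every point of $\beta_s$ in $\mathcal Z$ also belongs to $O_{s_0}$. Thus $\hat f+\psi-D\hat S=R_{s_0}=0$ along $\beta_s$, and every $w_s$ is calibrated. Lemma 4.1, applied to $\hat U$, $K$ and $\hat f$, completes the proof. □

## APPENDIX A

*Proof of Lemma A.* – Let $q_0$ be a smooth function equal to $P$ on $(-\infty,-1/4]$ and to $A^TP$ on $[1/4,\infty)$. Let $\chi\in C_c^\infty(-1/3,1/3)$ equal $1$ on an open interval $I\supset[-1/4,1/4]$. We take $q=q_0+\chi g$, where $g$ belongs to the space $\mathcal P$ of $\mathbb R^d$-valued polynomials of degree at most $n-2$.

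Property (i) always holds. For small $g$, property (iii) holds. For small $g$ the vectors $q,\dots,q^{(d-1)}$ also span $\mathbb R^d$ at each point with $|\xi|\ge1/4$, because this is true for $P$ and $A^TP$.

Consider the triples $(\xi,u,g)\in I\times S^{d-1}\times\mathcal P$ such that

$$u\cdot(q_0+g)^{(j)}(\xi)=0,\qquad j=d,\dots,n-2 .$$

For fixed $(\xi,u)$ these are $n-1-d$ independent affine conditions on $g$. So the triples form a manifold of dimension

$$\dim\mathcal P+d-(n-1-d)\le\dim\mathcal P-1 .$$

Its projection to $\mathcal P$ has measure zero. Any small $g$ outside this projection gives (ii). □

## APPENDIX B

*Proof of Lemma B.* – We regard (3.8) as an equation for $(\mu,z,p,v)$ in the subspace of $\mathbb R\times C^1\times C^1\times C^0$ defined by (3.7), with parameter $\phi\in C^2[-2,2]$. By (3.4), its first three components take values in the spaces of continuous functions with the same periodicity conditions. The equation involves at most one derivative of $\phi$, so it is given by a $C^1$ map of the unknowns and the parameter. For $\phi=0$ it has the zero solution. By the implicit function theorem, it suffices to show that the linearization there is invertible.

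By Lemma 3.2,

$$E=M(\theta)z+b(\theta)v+O(|z|^2+v^2),\qquad L(\theta,0,0)=\psi(\sin\theta).$$

The linearization of the last equation in (3.8) is therefore $\mu\mapsto-2\pi\mu$. With $\mu=0$, the remaining homogeneous equations are

$$z'=Mz+bv,\qquad p'=2z-M^Tp,\qquad2v=b\cdot p . \tag{B.1}$$

After the elimination of $v$ this is a linear system of ordinary differential equations with the boundary conditions (3.7). By the Fredholm alternative, we need only show that it has no non-zero solution.

For any solution, $p\cdot z$ is periodic and $(p\cdot z)'=2|z|^2+2v^2$. Hence $z=0$ and $v=0$, and then

$$p'=-M^Tp,\qquad b\cdot p=0 .$$

Consider the smooth function $\ell=p(\theta)\cdot z$ on $U$, where $z$ again denotes the coordinate. The last two relations give

$$\rho D\ell=\Theta\,(p'\cdot z+p\cdot E)=O(|z|^2+v^2).$$

So all first derivatives of $D\ell$ vanish along $x_{\sin}$. On the other hand,

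$$\frac{\partial}{\partial x_j}D\ell=D\frac{\partial\ell}{\partial x_j}+\frac{\partial\ell}{\partial x_{j-1}},\qquad1\le j\le n,$$

and $\partial\ell/\partial x_n=0$. Taking $j=n,n-1,\dots,1$ in turn, we find that $\partial\ell/\partial x_{n-1},\dots,\partial\ell/\partial x_0$ vanish along $\Gamma$. Thus $d\ell=0$ on $\Gamma$. Since $\partial\ell/\partial z=p$, we conclude that $p=0$. □
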